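# Explaining arbitrarily long histories in a finite stationary model: a near-quadratic bound on total importance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicate-based explanation scores each step of an agent's history by its effect on the probability that a predicate holds at a given horizon. We show that, for a stationary policy in a Markov Decision Process with $N$ states, the absolute importance scores of all the transitions of a history have expected sum $O(N^2\log^3N)$. The bound holds for every history length, even if each step is scored with its most favourable predicate, and needs no mixing assumption. We also consider processes whose conditional transition probabilities are only within relative error $\delta$ of such a model. The errors may depend on time, on the past and on hidden variables. At every horizon, the probability of every predicate on the state is within $O(\delta N^2\log^3N)$ of the model's prediction. An example with exponentially long histories shows that both bounds are optimal up to the logarithmic factor.

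**Keywords:** Explainable Reinforcement Learning · History Explanation · Markov Chains · Martingale Variation

## 1 Introduction

An agent trained by Reinforcement Learning (RL) may act for a very long time before anyone asks it for an explanation. That explanation is then computed in a model, which is usually smaller and more regular than the environment in which the agent acted. A user needs to know whether the answer remains meaningful as the history grows.

Saulières, Cooper and Dupin de Saint-Cyr [16] introduced History-Explanation based on Predicates (HXP). It scores an action by the change it causes in the probability that a predicate holds $k$ steps later. They prove that exact scores are #W[1]-hard and approximate them by simplifying the transition function. They leave three matters open: the approximation loses quality on long histories, the transition function must be known, and transitions are not scored.

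These matters lead to one question: *"How much importance can a history contain in total?"* A small error in the model acts at each step in proportion to the importance of that step. The total therefore governs whether such errors accumulate.

For a history of length $k$ on $N$ states, martingale theory bounds the expected total by $O(\sqrt{k\log N})$ [12]. We show that, in a stationary model, the dependence on $k$ disappears.

- **Total importance** (Theorem 1). The expected total importance of the transitions is $O(N^2\log^3N)$, with exponential tails.
- **Non-Markovian environments** (Theorem 2). Suppose that an adversary who sees the whole past may alter each transition probability by a factor $1\pm\delta$, differently at every step. The probability of a predicate then moves by $O(\delta N^2\log^3N)$, at any horizon.
- **Optimality** (Proposition 7). The exponent 2 cannot be lowered in either statement.

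The bounds are useful when $k$ is large compared with $N$. Only the model has to be small: the environment that it describes may be of any size.

Section 2 proves the two theorems. Section 3 gives the lower bound and the consequences for HXP. Section 4 discusses earlier work, and Section 5 lists what remains open.

## 2 Total Importance of a History

Consider a Markov Decision Process (MDP) with a set $S$ of $N\ge2$ states, at least two actions in each state, and transition function $p$. Rewards play no role. The policy $\pi$ is stationary and may be randomized. It induces the stochastic matrix
$$P(x,y)=\sum_a\pi(a|x)\,p(y|x,a).$$
A predicate $d$ is any subset of $S$. Its *utility* from $x$ at horizon $n$ is $u_d^n(x)=\sum_{y\models d}P^n(x,y)$. All implied constants are absolute.

**Definition 1.** *As in [16], the importance of action $a$ from $x$ at horizon $n$ is*
$$imp_d(x,a,n)=\sum_y\Big(p(y|x,a)-\operatorname*{avg}_{a'\ne a}p(y|x,a')\Big)u_d^n(y).$$
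*In a history with states $X_0,\dots,X_k$, we define the importance of transition $t$, and the total importance, by*
$$timp_d(t)=u_d^{k-t-1}(X_{t+1})-u_d^{k-t}(X_t),\qquad T_k=\sum_{t=0}^{k-1}\max_d|timp_d(t)|.$$

Note that $\max_d|timp_d(t)|=\frac12\|P^{k-t-1}(X_{t+1},\cdot)-P^{k-t}(X_t,\cdot)\|_1$. Scores are always computed in the model $P$, but the history may come from another process.

**Definition 2.** *A process $(X_t)$ on $S$, adapted to a filtration $(\mathcal F_t)$, is $\delta$-close to $P$ if, almost surely, for all $t$ and $y$,*
$$\big|\Pr(X_{t+1}=y\mid\mathcal F_t)-P(X_t,y)\big|\le\delta\,P(X_t,y).$$

The filtration may contain hidden information. When $\delta=0$, the process is the Markov chain $P$.

The proofs rest on the following quantity, which measures how much the first step from $x$ affects all later returns to $x$.

**Definition 3.** *For a state $x$, let $c_0(x)=2$ and*
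$$c_s(x)=\sum_yP(x,y)\,\big|P^{s-1}(y,x)-P^s(x,x)\big|\quad(s\ge1),\qquad D_x=\sum_{s\ge1}c_s(x).$$

### 2.1 Return Probabilities

We show that $D_x=O(N\log^3N)$. Proposition 1 turns the sum over time into integrals over the unit circle, one for each eigenvalue of $P$. Proposition 2 bounds each integral by a value at that eigenvalue. Proposition 3, the main step, shows that few of these values can be large.

Let $m$ be the uniform probability measure on the unit circle. For $|w|<1$, let $d\omega_w(\zeta)=\frac{1-|w|^2}{|\zeta-w|^2}\,dm(\zeta)$ be the Poisson measure at $w$. The first proposition combines two known tools [1,5].

**Proposition 1.** *Let $\lambda_1,\dots,\lambda_n$ be a multiset in the open unit disc that is closed under conjugation. Let $R(z)=\sum_sr_sz^s=q(z)/\prod_i(1-\lambda_iz)$, where $q$ is a polynomial of degree at most $n$. Then*
$$\sum_{s\ge1}|r_s|\le4\sum_i\int|R|\,d\omega_{\lambda_i}.$$

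*Proof.* Let $\Theta(z)=\prod_i(z-\bar\lambda_i)/(1-\lambda_iz)$, which has modulus 1 on the circle. Both $R/\Theta$ and $1/\Theta$ are holomorphic and bounded on $|\zeta|\ge1$. Hence $\oint R(\zeta)\Theta(\zeta)^{-j}(\zeta-z)^{-2}d\zeta=0$ for $j=1,2$ and $|z|<1$. Cauchy's formula can therefore be written
$$R'(z)=\int R(\zeta)\,\frac{\zeta}{\Theta(\zeta)^2}\,K_\zeta(z)^2\,dm(\zeta),\qquad K_\zeta(z)=\frac{\Theta(\zeta)-\Theta(z)}{\zeta-z}.$$
The squared Hardy norm of $K_\zeta$ is $\|K_\zeta\|_{H^2}^2=\sum_i(1-|\lambda_i|^2)/|\zeta-\lambda_i|^2$ [1, Eq. (4.1)]. Integrating in $z$ over circles of radius less than 1 gives $\|R'\|_{H^1}\le\sum_i\int|R|\,d\omega_{\lambda_i}$.

Hardy's inequality [5] states that $\sum_j|g_j|/(j+1)\le4\|g\|_{H^1}$ for $g=\sum_jg_jz^j$. Apply it to $g=R'$. ∎

In the next two propositions, $(f_\ell)_{\ell\ge1}$ is any probability distribution with $f_1>0$. For $|z|\le1$ and $z\ne1$, put
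$$\psi(z)=\sum_\ell f_\ell(1-z^\ell),\qquad A(z)=\sum_\ell f_\ell|1-z^\ell|,\qquad M(z)=\frac{A(z)}{|\psi(z)|}.$$
We have $\operatorname{Re}\psi>0$. The ratio $M\ge1$ measures the cancellation in the sum defining $\psi$. We also have
$$\sum_\ell f_\ell(1-|z|^\ell)\le\operatorname{Re}\psi(z)\le|\psi(z)|.\tag{1}$$

**Proposition 2.** *For $|w|<1$ and $0<\varepsilon\le1/2$,*
$$\int M^{1-\varepsilon}\,d\omega_w\le\frac{M(w)}{\varepsilon}+\frac{288}{\varepsilon^2}.$$

*Proof.* Put $\alpha=1-\varepsilon$. We start with Kolmogorov's classical argument [5]. The argument of $\psi^{-\alpha}$ is at most $\alpha\cdot90^\circ$ in absolute value, so $\operatorname{Re}\psi^{-\alpha}\ge\varepsilon|\psi|^{-\alpha}$. The Poisson formula and Fatou's lemma then give
$$\int|\psi|^{-\alpha}\,d\omega_v\le|\psi(v)|^{-\alpha}/\varepsilon\qquad(|v|<1).\tag{2}$$

Let $\sigma=1-|w|$. For $|\zeta|=1$, let $Y(\zeta)=|\zeta-w|/\sigma\ge1$. Then $|\zeta^\ell-w^\ell|\le|\zeta-w|\sum_{j<\ell}|w|^j=Y(\zeta)(1-|w|^\ell)$. By (1),
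$$A(\zeta)\le A(w)+Y(\zeta)|\psi(w)|.$$
Since $r\mapsto r^\alpha$ is subadditive, (2) yields
$$\int M^\alpha\,d\omega_w\le\frac{M(w)}\varepsilon+\int Y^\alpha\,\frac{|\psi(w)|^\alpha}{|\psi|^\alpha}\,d\omega_w.$$

Split the last integral over the sets $\Gamma_j=\{2^j\le Y<2^{j+1}\}$, $j\ge0$. If $\Gamma_j$ is nonempty, then $2^j\sigma\le2$. Let $w_j$ be the point of the segment $[0,w]$ with $1-|w_j|=\min(1,2^j\sigma)$, a number which is at least $2^{j-1}\sigma$.

On $\Gamma_j$, the density of $\omega_w$ is at most $2/(4^j\sigma)$. The density of $\omega_{w_j}$ is at least $1/(18\cdot2^j\sigma)$, because $|\zeta-w_j|\le3\cdot2^j\sigma$. So $d\omega_w\le36\cdot2^{-j}d\omega_{w_j}$ on $\Gamma_j$. Moreover, by (1),
$$|\psi(w)-\psi(w_j)|\le\sum_\ell f_\ell(|w|^\ell-|w_j|^\ell)\le|\psi(w_j)|,$$
so $|\psi(w)|\le2|\psi(w_j)|$. By (2) at $w_j$, the set $\Gamma_j$ contributes at most $144\cdot2^{-j\varepsilon}/\varepsilon$. Finally, $\sum_j2^{-j\varepsilon}\le2/\varepsilon$. ∎

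The next proof uses the Dmitriev–Dynkin inequality [4,7]: every eigenvalue $\mu$ of an $N\times N$ stochastic matrix satisfies $|\operatorname{Im}\mu|\le\cot(180^\circ/N)(1-\operatorname{Re}\mu)$. In particular,
$$|1-\mu|\le N(1-\operatorname{Re}\mu).\tag{3}$$

**Proposition 3.** *Suppose that all entries of $P$ are positive. Let $\lambda_1,\dots,\lambda_{N-1}$ be its eigenvalues other than 1, with multiplicity. Then $\sum_iM(\lambda_i)=O(N\log^2N)$, uniformly in $f$.*

*Proof.* By Perron's theorem, $|\lambda_i|<1$. Put
$$L=10N^2,\qquad\varphi(z)=\sum_{n=1}^L\frac{1-z^n}{n^2},\qquad\Psi(z)=\sum_\ell f_\ell\,\varphi(z^\ell),\qquad v_i=\Big|\frac{\Psi(\lambda_i)}{\psi(\lambda_i)}\Big|.$$

*Step 1: $M(\lambda_i)\le2+24v_i$.* Write $\lambda=\lambda_i$. Call $\ell$ *near* if $|1-\lambda^\ell|<4/L$, and *far* otherwise. Split $A(\lambda)=A_{\rm near}+A_{\rm far}$ accordingly.

Let $\ell$ be far, $z=\lambda^\ell$ and $b=\lceil4/|1-z|\rceil$. Then $b\le L$ and $b\le6/|1-z|$. Also $|\sum_{n=1}^bz^n|\le2/|1-z|\le b/2$. Every term of $\varphi$ has nonnegative real part on the disc, so
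$$\operatorname{Re}\varphi(z)\ge\frac1{b^2}\sum_{n=1}^b\operatorname{Re}(1-z^n)\ge\frac1{2b}\ge\frac{|1-z|}{12}.$$
Hence $A_{\rm far}\le12|\Psi(\lambda)|$.

We claim that the numbers $\operatorname{Im}\lambda^\ell$, for $\ell$ near, all have the same sign. Suppose that a near $\ell$ exists. Let $q$ be the least positive integer with $|1-\lambda^q|\le1/N$, and let $\mu=\lambda^q$, an eigenvalue of $P^q$. From (3) and the identity $2(1-\operatorname{Re}\mu)=|1-\mu|^2+1-|\mu|^2$, we get $|1-\mu|\le\frac12|1-\mu|+N(1-|\mu|)$. Thus $|1-\mu|\le2N(1-|\mu|)$.

Write any near $\ell$ as $nq+r$ with $0\le r<q$. For $j\le n$,
$$|1-\mu^j|\le|1-\mu|\sum_{i<j}|\mu|^i\le2N(1-|\mu|^j)\le2N(1-|\lambda|^\ell)<8N/L.$$
It follows that $|1-\lambda^r|\le|1-\lambda^\ell|+|1-\mu^n|<(4+8N)/L\le1/N$. By minimality of $q$, we have $r=0$. The points $\mu,\mu^2,\dots,\mu^n$ all lie in the open right half-plane, so their principal arguments satisfy $\arg\mu^j=j\arg\mu$. Thus $\operatorname{Im}\lambda^\ell$ has the sign of $\arg\mu$, which proves the claim.

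By the claim, $\sum_{\ell\text{ near}}f_\ell|\operatorname{Im}\lambda^\ell|\le|\operatorname{Im}\psi(\lambda)|+A_{\rm far}$. The real parts contribute at most $\operatorname{Re}\psi(\lambda)$ to $A_{\rm near}$. So $A(\lambda)\le2|\psi(\lambda)|+2A_{\rm far}$, which completes this step.

*Step 2: a polynomial with nonnegative coefficients.* Let $\nu$ be the stationary distribution of $P$. For $\eta\ge0$, consider the matrix $\mathcal L=\psi(P)+\eta\Psi(P)$. It is a nonnegative combination of the matrices $I-P^j$. So $-\mathcal L$ generates an irreducible continuous-time chain with stationary distribution $\nu$. The rates of this chain are affine in $\eta$ with nonnegative coefficients.

The nonzero eigenvalues of $\mathcal L$ are $\psi(\lambda_i)+\eta\Psi(\lambda_i)$. Their product is the sum of the principal minors of order $N-1$. By the matrix-tree theorem, this is the sum, over rooted spanning trees, of the product of the rates on the tree. Hence
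$$Q(\eta)=\prod_i\Big(1+\eta\,\frac{\Psi(\lambda_i)}{\psi(\lambda_i)}\Big)$$
has nonnegative coefficients, and $Q(0)=1$.

*Step 3: growth of $Q$.* Fix $\eta\ge0$. Let $H(y,x)$ be the mean time that the continuous-time chain takes to reach $x$ from $y$, and let $Z=(\mathcal L+\mathbf 1\nu)^{-1}$. Then
$$\nu(x)H(y,x)=Z(x,x)-Z(y,x).$$
Indeed, $\mathcal LZ=I-\mathbf 1\nu$. So both sides, as functions of $y$, vanish at $x$ and are mapped by $\mathcal L$ to $\nu(x)$ at every $y\ne x$. These conditions determine the function.

Triangularizing $P$ also triangularizes $\mathcal L$ and $\mathbf 1\nu=\lim P^n$. Therefore
$$\tau(j):=\sum_i\frac{1-\lambda_i^j}{\psi(\lambda_i)+\eta\Psi(\lambda_i)}=\operatorname{tr}\big((I-P^j)Z\big)=\sum_{x,y}\nu(x)P^j(x,y)H(y,x).$$
In other words, $\tau(j)=\mathbb E\,H(\xi_j,\xi_0)$, where $(\xi_j)$ is the chain $P$ started from $\nu$. Mean hitting times obey the triangle inequality. By stationarity, $\tau$ is thus nonnegative and subadditive, and $\tau(n\ell)\le n\tau(\ell)$.

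Put $\alpha=\sum_\ell f_\ell\tau(\ell)$ and $\beta=\sum_\ell f_\ell\sum_{n=1}^L\tau(n\ell)/n^2$. The eigenvalue formula for $\tau$ gives
$$\alpha+\eta\beta=N-1,\qquad\beta=Q'(\eta)/Q(\eta).$$
Nonnegativity gives $\alpha\le N$. Subadditivity gives $\beta\le\gamma\alpha$, where $\gamma=1+\ln L$. Integrating in $\eta$, we obtain $\ln Q(\eta)\le\gamma N\eta$.

*Step 4: counting.* By Step 2, $|Q(z)|\le Q(|z|)$ for complex $z$. Jensen's formula on the circle $|z|=\eta$ gives
$$\sum_i\ln\max(1,\eta v_i)\le\gamma N\eta.$$
Order the values so that $v_1\ge v_2\ge\cdots$. If $v_j>0$, the choice $\eta=e/v_j$ shows that $v_j\le e\gamma N/j$. So $\sum_jv_j\le e\gamma N(1+\ln N)$, and Step 1 completes the proof. ∎

**Proposition 4.** *For every $N\times N$ stochastic matrix and every state $x$, $D_x=O(N\log^3N)$.*

*Proof.* Each partial sum of $D_x$ is continuous in $P$, so we may assume that all entries of $P$ are positive. Then $c_s(x)$ decays geometrically, and $D_x$ is finite.

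Let $f$ be the law of the return time to $x$. Let $h_y$ be the generating function of the hitting time of $x$ from $y$, with $h_x=1$. The renewal equation gives $\sum_sP^s(y,x)z^s=h_y(z)/\psi(z)$. Hence
$$R_y(z):=\frac{1-zh_y(z)}{\psi(z)}=1+\sum_{s\ge1}\big(P^s(x,x)-P^{s-1}(y,x)\big)z^s.$$
By Cramer's rule, $R_y$ is a polynomial of degree at most $N$ divided by $\det(I-zP)=(1-z)\prod_i(1-\lambda_iz)$. Its coefficients decay geometrically, so the factor $1-z$ cancels. Proposition 1 applies with $n=N-1$ and gives
$$D_x\le4\sum_i\int G\,d\omega_{\lambda_i},\qquad G=\sum_yP(x,y)|R_y|.$$

The function $zh_y(z)$ generates the return time conditioned on a first step to $y$. So $G\le M$ by the triangle inequality. The power series also shows that $G\le E:=D_x+8$ on the circle. With $\varepsilon=1/\ln E\le1/2$, we get $G\le M^{1-\varepsilon}E^\varepsilon=eM^{1-\varepsilon}$. Propositions 2 and 3 now give
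$$D_x=O\big(N\log^2N\,\ln E+N\ln^2E\big).$$
This implies $E/\ln^2E=O(N\log^2N)$, so $\ln E=O(\log N)$. Substituting this back proves the claim. ∎

From now on, $W=O(N\log^3N)$ denotes an upper bound on $\sum_{s\ge0}c_s(x)=2+D_x$ that is valid for all $N$-state chains. We set
$$B_N=2NW=O(N^2\log^3N).$$

### 2.2 From Returns to Histories

Write $\Pr_x$ for the law of the model chain $(\xi_t)$ started at $x$. For $U\subseteq S$, put
$$F_x^U(n)=\Pr\nolimits_x(\xi_1,\dots,\xi_n\ne x,\ \xi_n\in U),\qquad F_x=F_x^S.$$

**Proposition 5.** *For $n\ge1$,*
$$\sum_yP(x,y)\sum_{b\in U}|P^{n-1}(y,b)-P^n(x,b)|\le\sum_{s=0}^nc_s(x)\,F_x^U(n-s).$$

*Proof.* Let $G_n(b)=F_x^{\{b\}}(n)$, and let $G_n^y(b)$ be the same probability conditioned on $\xi_1=y$. Splitting according to the time $s$ of the last visit to $x$ gives
$$P^{n-1}(y,\cdot)=G_n^y+\sum_{s=1}^nP^{s-1}(y,x)\,G_{n-s},\qquad P^n(x,\cdot)=G_n+\sum_{s=1}^nP^s(x,x)\,G_{n-s}.$$
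Subtract and apply the triangle inequality. Since $\sum_yP(x,y)G_n^y=G_n$, the leading terms contribute at most $2F_x^U(n)$. ∎

For a process $(X_t)$, define
$$\Lambda_x(j)=\sum_{t=0}^j\Pr(X_t=x)\,F_x(j-t).$$
If the process follows the model, this is the probability of visiting $x$ by time $j$, split according to the last visit. It is then at most 1. For a $\delta$-close process it mixes true visits with modelled absences, and is no longer a probability. It nevertheless stays bounded.

**Proposition 6.** *If $(X_t)$ is $\delta$-close to $P$ and $\delta\le1/B_N$, then $\Lambda_x(j)\le2$ for all $x$ and $j$.*

*Proof.* Fix $k$, and let $\Lambda^*$ be the maximum of $\Lambda_y(j)$ over $y\in S$ and $j\le k$. It is finite. Fix $x$ and $j\le k$.

Let $P'$ be obtained from $P$ by making $x$ absorbing, and let $c'_s$ be its coefficients in Definition 3. Put $U=S\setminus\{x\}$ and $g_n(y)=\sum_{b\in U}(P')^n(y,b)$. Then $g_n(x)=0$, and for $n\ge1$,
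$$(Pg_{n-1})(y)=g_n(y)+\mathbf 1[y=x]\,F_x(n).$$
The errors in Definition 2 sum to zero over the next state. Hence, for $t<j$,
$$\Big|\mathbb E\,g_{j-t-1}(X_{t+1})-\mathbb E\,g_{j-t}(X_t)-\Pr(X_t=x)F_x(j-t)\Big|\le\delta\,\mathbb E\,\rho_{j-t}(X_t),$$
where $\rho_n(y)=\sum_{y'}P(y,y')|g_{n-1}(y')-g_n(y)|$. Sum over $t<j$ and use $\mathbb E\,g_0(X_j)=1-\Pr(X_j=x)$. This gives
$$\Lambda_x(j)\le1+\delta\sum_{t<j}\mathbb E\,\rho_{j-t}(X_t).\tag{4}$$

We claim that $\rho_n(y)\le\sum_{s=0}^nc'_s(y)F_y(n-s)$ for every $y$. For $y=x$, this holds because $\rho_n(x)=F_x(n)$ and $c'_0(x)=2$. For $y\ne x$, apply Proposition 5 to $P'$, the state $y$ and the set $U$. The probability on its right-hand side is that of avoiding both $x$ and $y$ for $n-s$ steps under $P$. It is at most $F_y(n-s)$, which proves the claim.

Substituting in (4), we obtain
$$\Lambda_x(j)\le1+\delta\sum_y\sum_{s=0}^jc'_s(y)\Lambda_y(j-s)\le1+\delta NW\Lambda^*\le1+\Lambda^*/2.$$
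Taking the maximum over $x$ and $j$ gives $\Lambda^*\le2$. ∎

**Theorem 1.** *Let $P$ be any $N\times N$ stochastic matrix. Let $(X_t)$ be the Markov chain $P$ or, more generally, any $\delta$-close process with $\delta\le1/B_N$. For every initial law, every length $k$ and every integer $j\ge1$,*
$$\mathbb E\,T_k\le B_N=O(N^2\log^3N),\qquad\Pr(T_k>3jB_N)\le2^{-j}.$$

*Proof.* Let $I_n(x)=\sum_yP(x,y)\|P^{n-1}(y,\cdot)-P^n(x,\cdot)\|_1$. Propositions 5 and 6 give
$$\sum_{t<k}\mathbb E\,I_{k-t}(X_t)\le\sum_x\sum_{s=0}^kc_s(x)\Lambda_x(k-s)\le2NW=B_N.\tag{5}$$
Given $\mathcal F_t$, term $t$ of $T_k$ has expectation at most $\frac{1+\delta}2I_{k-t}(X_t)$. This proves the first bound.

For the second, cut the history into consecutive blocks, closing each block as soon as its total importance exceeds $2B_N$. Each term is at most 1, so every block has total at most $3B_N$. Thus $T_k>3jB_N$ requires at least $j$ closed blocks.

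Conditioned on the past at the start of a block, the remaining process is again $\delta$-close. By the first bound and Markov's inequality, that block is closed with conditional probability at most $1/2$. ∎

The tail bound also covers histories selected because they end in a given predicate, as in the experiments of [16]. Conditioned on any event of probability $u>0$, the expectation of $T_k$ is $O(B_N\log(2/u))$.

**Theorem 2.** *Let $P$ be any $N\times N$ stochastic matrix, let $\delta\ge0$, and let $(X_t)$ be $\delta$-close to $P$ with $X_0=x$. For every horizon $k$ and every predicate $d$,*
$$|\Pr(X_k\models d)-u_d^k(x)|\le\delta B_N=O(\delta N^2\log^3N).$$

*Proof.* The claim is trivial if $\delta>1/B_N$. Otherwise, observe that the difference equals $\sum_{t<k}\mathbb E\,timp_d(t)$, by telescoping. If step $t$ followed $P$ exactly, $timp_d(t)$ would have conditional mean zero. Definition 2 therefore gives
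$$\big|\mathbb E[timp_d(t)\mid\mathcal F_t]\big|\le\delta\,I_{k-t}(X_t).$$
Now apply (5). ∎

## 3 Optimality and Consequences

### 3.1 Description of a worst-case problem

The *Ladder* problem has $2n$ states: a ring $x_0,\dots,x_{n-1}$, indexed modulo $n$, and a ladder $y_1,\dots,y_n$. We set $y_0=x_0$, which is the initial state. There are two actions, *climb* and *drop*.

- From $y_j$ with $0\le j<n$, *climb* leads to $y_{j+1}$ and *drop* leads to $x_{j+1}$.
- From $x_j$ with $1\le j<n$, both actions lead to $x_{j+1}$.
- From $y_n$, both actions lead to $x_0$. We call this step a *delay*.

The policy climbs with probability $\theta$, and $P_\theta$ denotes the induced matrix. A round from $x_0$ back to $x_0$ lasts $n+1$ steps with probability $\theta^n$, and $n$ steps otherwise. The ladder amplifies a change in $\theta$ by a factor of order $n$. The ring records the number of delays and amplifies the change by a second such factor.

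### 3.2 Results

**Proposition 7.** *For every sufficiently large $N$, the following hold with some $k=2^{O(N)}$.*

1. *There are an $N$-state chain and an $O(N^{-2})$-close process for which the probabilities of some predicate at time $k$ differ by at least $0.9$.*
2. *There are an $N$-state MDP, a stationary policy and a single predicate $d$ for which $\mathbb E\sum_t|timp_d(t)|$ and $\mathbb E\sum_t|imp_d(X_t,a_t,k-t-1)|$ are both $\Omega(N^2)$. Here $a_t$ is the action taken at step $t$.*

*Proof.* Use the Ladder problem with $n=\lfloor N/2\rfloor$, adding an isolated state if $N$ is odd. Put
$$K=\lfloor2^nn^2/400\rfloor,\qquad k=nK,\qquad\mu=K2^{-n}.$$
Give $x_j$ and $y_j$ the position $j$ modulo $n$. Every step except a delay increases the position by 1. So the position at time $k$ is $-Z$ modulo $n$, where $Z$ is the number of delays made.

Let $Z^*$ be the number of long rounds among the first $K$ rounds. It is binomial with parameters $K$ and $q=\theta^n$, and $Z\le Z^*$. If $Z<Z^*$, then some long round numbered $K+1-i$, with $i\ge1$, ends after time $k$. That round ends by time $n(K+1-i)+Z^*$, so $Z^*\ge i$. Hence
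$$\Pr(Z\ne Z^*)\le q\sum_{i\ge1}\Pr\big(\mathrm{Bin}(K-1,q)\ge i-1\big)\le q(1+Kq).$$

Let $\theta_0=1/2$, and define $\theta_1$ by $K\theta_1^n=\mu+n/2$. Bernoulli's inequality gives $\theta_1-\theta_0\le1/(4\mu)=O(n^{-2})$. For both values, $\Pr(Z\ne Z^*)=o(1)$.

Let $d$ hold at the positions $j$ for which $j+\mu$ is at distance less than $n/4$ from $n\mathbb Z$. By Chebyshev's inequality, $d$ holds at time $k$ with probability at least $24/25-o(1)$ under $\theta_0$, and at most $1/25+o(1)$ under $\theta_1$. This proves the first statement.

By the mean value theorem, there is a $\theta\in(\theta_0,\theta_1)$ at which
$$\frac{\partial}{\partial\theta}u_d^k(x_0)=\sum_{t<k}\mathbb E\sum_y\big(p(y|X_t,\mathit{climb})-p(y|X_t,\mathit{drop})\big)u_d^{k-t-1}(y)$$
has absolute value $\Omega(n^2)$. The inner sum has absolute value $|imp_d(X_t,a_t,k-t-1)|$. Its coefficients sum to zero and are bounded by $3P_\theta(X_t,y)$, so this value is also at most $3\,\mathbb E[\,|timp_d(t)|\mid X_t]$. This proves the second statement. ∎

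For the action scores of [16], an upper bound needs an assumption. An agent that chooses at every step between staying safe and falling into a hole has importance 1 at every step. It suffices that the outcomes of the other actions remain possible under the policy.

**Corollary 1.** *Suppose that $p(y|x,a)\le\kappa P(x,y)$ for all $x,a,y$. For a length-$k$ history generated by $\pi$, and any horizons $n_t\ge k-t-1$,*
$$\mathbb E\sum_{t<k}\max_d|imp_d(X_t,a_t,n_t)|\le\kappa B_N.$$

*Proof.* Let $\Delta$ be the row vector $p(\cdot|X_t,a_t)-\operatorname{avg}_{a'\ne a_t}p(\cdot|X_t,a')$. It sums to zero, and $|\Delta(y)|\le\kappa P(X_t,y)$. So every score at step $t$ has absolute value at most
$$\|\Delta P^{n_t}\|_1\le\|\Delta P^{k-t-1}\|_1\le\kappa I_{k-t}(X_t).$$
Apply (5). ∎

This covers the default horizon $n_t=k$ of [16]. The assumption holds whenever the policy gives each action probability at least $1/\kappa$. The example in Proposition 7 has $\kappa=3$.

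Theorem 2 also gives an approximate HXP whose guarantee does not deteriorate with the length of the history. The similarity of two score vectors of length $k$ is defined in [16] as $1-\|v_1-v_2\|_2/(2\sqrt k)$.

**Corollary 2.** *Consider a finite or countable MDP with a stationary deterministic policy $\pi$. Suppose that a map $\phi$ to a set of $N$ abstract states and a stochastic matrix $P$ satisfy, for all $s$ and $y$,*
$$\Big|\sum_{s':\,\phi(s')=y}p(s'|s,\pi(s))-P(\phi(s),y)\Big|\le\delta\,P(\phi(s),y).$$
*For a predicate $d$ on abstract states, estimate the utility of action $a$ from $s$ by $\sum_{s'}p(s'|s,a)\,u_d^k(\phi(s'))$, with $u_d^k$ computed from $P$. Then, for every $k$, each resulting importance score has error at most $2\delta B_N$. On every history, the similarity to exhaustive HXP is at least $1-\delta B_N$.*

*Proof.* From any $s'$, the image under $\phi$ of the agent's trajectory is $\delta$-close to $P$, for the filtration generated by the concrete states. By Theorem 2, each utility has error at most $\delta B_N$. A score is a utility minus an average of utilities, and both claims follow. ∎

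The matrix $P^k$ is computed once, for all predicates, in $O(N^3\log k)$ arithmetic operations. No scenario has to be enumerated beyond its first step.

Two assumptions of Theorem 2 cannot be dropped.

**The error must be relative.** If the model declares a state absorbing and the environment leaves it for good with probability $\delta$ at each step, the error tends to 1.

**The model must be stationary**, although the environment need not be. The following example is known from the coin problem [3]. A time-dependent model with three states can test whether one of $2^n$ consecutive blocks of $n$ coin tosses consists only of heads. Raising the probability of heads from $1/2$ to $(1+1/n)/2$ moves the probability of this event from $1-e^{-1}+o(1)$ to $1-e^{-e}+o(1)$.

## 4 Related Work

HXP was introduced in [16]. Its authors later treated long histories by working backwards and redefining the predicate [17]. Our results concern the original scores, with the predicate left unchanged.

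The total importance is half the variation of a martingale of probability vectors. For a single predicate, Mertens and Zamir [11] showed that the largest variation over all bounded martingales is of order $\sqrt k$. For $N$ outcomes, Neyman [12] gave the bound $O(\sqrt{k\log N})$.

The closest precedent for Theorem 1 is the weight lemma of Braverman, Rao, Raz and Yehudayoff [2]. It gives a length-independent bound for regular branching programs, whose transition matrices are doubly stochastic and may vary with time. Without regularity, time-dependent models admit no such bound [3]. Theorem 1 shows that stationarity can replace regularity, however unbalanced the stationary distribution is.

The simulation lemma of RL [8] has an error that grows with the horizon. Perturbation bounds that are uniform in time usually depend on a contraction or mixing rate [14,18]. Bounds in terms of relative error and the number of states are known for stationary distributions [13] and discounted values [19]. Horizon-free learning results use related comparisons for accumulated rewards [10,20]. These last four works compare two stationary models. Theorem 2 concerns the state at one exact time and lets the error be chosen afresh at every step. We know of no published bound on total importance, or of order $\delta\cdot\mathrm{poly}(N)$ under such errors, that holds for all chains and all horizons.

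Definition 2 is modelled on the weak random sources of Santha and Vazirani [15]. In their language, Theorem 2 says that no $N$-state automaton distinguishes a source of bias $o(1/(N^2\log^3N))$ from fair coins, at any input length. The long-run problem for independent tosses goes back to Hellman and Cover [6].

The integral formula in Proposition 1 is taken from Baranov and Zarouf [1], who credit Jones, Li, Mohapatra and Rodriguez. The use of the matrix-tree theorem to limit what finite memory can detect follows Leighton and Rivest [9]. Counting zeros through nonnegative coefficients is in the spirit of Obrechkoff's theorem, and the identity $\alpha+\eta\beta=N-1$ is a directed analogue of Foster's theorem on electrical networks.

## 5 Conclusion

In a stationary model with $N$ states, the transitions of a history have expected total importance $O(N^2\log^3N)$, whatever its length and whichever predicates are used. Explanations computed in such a model remain accurate at every horizon when its relative error is well below $1/(N^2\log^3N)$. This holds even if the environment is much larger than the model, drifts over time or reacts to the agent.

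Two questions remain. A factor $\log^3N$ separates the upper and lower bounds, and we conjecture that $D_x=O(N)$, which would remove it. Also, our lower bound uses exponentially long histories, while the upper bound improves on $\sqrt{k\log N}$ only once $k$ exceeds roughly $N^4$. The largest total importance at intermediate lengths is not determined here.

## References

1. Baranov, A., Zarouf, R.: A model space approach to some classical inequalities for rational functions. arXiv:1310.1182 (2013)
2. Braverman, M., Rao, A., Raz, R., Yehudayoff, A.: Pseudorandom generators for regular branching programs. SIAM J. Comput. **43**(3) (2014)
3. Brody, J., Verbin, E.: The coin problem and pseudorandomness for branching programs. In: FOCS (2010)
4. Dmitriev, N., Dynkin, E.: On characteristic roots of stochastic matrices. Izv. Akad. Nauk SSSR Ser. Mat. **10** (1946)
5. Duren, P.L.: Theory of $H^p$ Spaces. Academic Press (1970)
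6. Hellman, M.E., Cover, T.M.: Learning with finite memory. Ann. Math. Statist. **41**(3), 765–782 (1970)
7. Kellogg, R.B., Stephens, A.B.: Complex eigenvalues of a non-negative matrix with a specified graph. Linear Algebra Appl. **20** (1978)
8. Kearns, M., Singh, S.: Near-optimal reinforcement learning in polynomial time. Mach. Learn. **49** (2002)
9. Leighton, F.T., Rivest, R.L.: Estimating a probability using finite memory. IEEE Trans. Inf. Theory **32**(6) (1986)
10. Li, Y., Wang, R., Yang, L.F.: Settling the horizon-dependence of sample complexity in reinforcement learning. In: FOCS (2021)
11. Mertens, J.F., Zamir, S.: The maximal variation of a bounded martingale. Israel J. Math. **27** (1977)
12. Neyman, A.: The maximal variation of martingales of probabilities and repeated games with incomplete information. J. Theor. Probab. **26** (2013)
13. O'Cinneide, C.A.: Entrywise perturbation theory and error analysis for Markov chains. Numer. Math. **65** (1993)
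14. Rudolf, D., Schweizer, N.: Perturbation theory for Markov chains via Wasserstein distance. arXiv:1503.04123 (2015)
15. Santha, M., Vazirani, U.V.: Generating quasi-random sequences from semi-random sources. J. Comput. Syst. Sci. **33**(1) (1986)
16. Saulières, L., Cooper, M.C., Dupin de Saint-Cyr, F.: Predicate-based explanation of a Reinforcement Learning agent via action importance evaluation (2023)
17. Saulières, L., Cooper, M.C., Dupin de Saint-Cyr, F.: Backward explanations via redefinition of predicates. In: ECAI (2024)
18. Škulj, D.: Perturbation bounds and degree of imprecision for uniquely convergent imprecise Markov chains. arXiv:1602.08901 (2016)
19. Solan, E.: Continuity of the value of competitive Markov decision processes. J. Theor. Probab. **16** (2003)
20. Zhou, R., Zhang, Z., Fazel, M., Du, S.S.: Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854 (2026)
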